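# A short proof that $(Q,S_Q)$ inequalities are mixing inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For uncapacitated lot-sizing on a tree with nonnegative demands, Di Summa and Wolsey proved that every $(Q,S_Q)$ inequality is, or is dominated by, a mixing inequality. We give a short proof that it is always equal to one. The nodes are listed in prefix order, and each coefficient is obtained by telescoping the running maximum of the cumulative demands over a subtree. The same calculation gives a closed form for the possibly stronger inequality constructed in the original proof.

**Keywords:** Lot-Sizing, Scenario Tree, Mixing Inequalities, Prefix Ordering.

## 1 Introduction

Guan et al. [5] introduced the $(Q,S_Q)$ inequalities as cutting planes for stochastic uncapacitated lot-sizing on a scenario tree. Di Summa and Wolsey [2, Proposition 7] then showed that each of them is (dominated by) a mixing inequality of Günlük and Pochet [6]. Their proof sorts a set of nodes by cumulative demand and analyzes the ties. It then describes the sorted list by induction on the number of leaves, and bounds the coefficients in three cases. The purpose of this note is to replace these steps by a telescoping sum, which gives the coefficients exactly.

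Several ingredients come from earlier work. The mixing set relaxation and the form of the $(Q,S_Q)$ inequality are those of [2], where a prefix ordering is used to rank the leaves. Sums of consecutive differences over the descendants of a node occur in [2]. They also occur in the tree inequalities of Guan, Ahmed and Nemhauser [4], which are obtained by pairing and are likewise related there to the $(Q,S_Q)$ inequalities. (This account of [4] is from memory; our detailed comparison is with [2].) The increments of a running maximum form a greedy vector of Edmonds [3] for the maximum function, and Kılınç-Karzan, Küçükyavuz and Lee [7] showed that mixing inequalities with binary variables arise in this way. What we add is to take the running maximum along the prefix ordering of *all* the nodes. Every subtree is then an interval, and the two terms of a $(Q,S_Q)$ coefficient are the values of the running maximum just before this interval and at its end.

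In Section 2 we recall the model and the mixing inequalities. Section 3 contains the proof of the main result. In Section 4 we recover the stronger inequality of [2]. None of the proofs relies on a cited result.

## 2 Lot-Sizing on a Tree and Mixing Sets

Let $T=(V,A)$ be an out-tree with root $0$. Write $p(v)$ for the predecessor of $v$, with $p(0)=-1$, and $P(0,v)$ for the node set of the path from $0$ to $v$, ends included. Each node has a demand $d_v\ge 0$. The cumulative demands are $d_{0v}=\sum_{u\in P(0,v)}d_u$, with $d_{0,-1}=0$. They do not decrease along a path leaving the root.

Fix $M\ge\max_{v\in V}d_{0v}$. The feasible set $X$ of the uncapacitated problem is given by

$$s_{p(v)}+x_v=d_v+s_v\quad\text{for all }v\in V,\tag{1}$$

$$x_v\le My_v\quad\text{for all }v\in V,\tag{2}$$

$$s_{-1}\ge0,\qquad s_v,x_v\ge 0,\quad y_v\in\{0,1\}\quad\text{for all }v\in V.\tag{3}$$

The initial stock $s_{-1}$ is abbreviated to $s$.

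### Mixing Sets

Given a finite set $I$ and numbers $a_i\le M$ for $i\in I$, the associated uncapacitated mixing set is

$$X^{MIX}=\{(\sigma,z)\in\mathbb R_+\times\mathbb Z_+^{I}:\ \sigma+Mz_i\ge a_i\text{ for all }i\in I\}.$$

The inequalities below are well known [6], and are called star inequalities in the binary setting of [1].

**Proposition 1** *Let $i_1,\dots,i_k\in I$ satisfy $0<a_{i_1}<\dots<a_{i_k}$, where $k\ge0$, and put $a_{i_0}=0$. Then $X^{MIX}$ satisfies the* simple mixing inequality

$$\sigma\ \ge\ \sum_{t=1}^k\,(a_{i_t}-a_{i_{t-1}})(1-z_{i_t}).\tag{4}$$

**Proof:** If no $z_{i_t}$ is zero, the sum is at most $0$. Otherwise let $\ell$ be the last index with $z_{i_\ell}=0$. The terms after the $\ell$th are nonpositive, so the sum is at most $a_{i_\ell}\le\sigma$. □

### 2.1 A Mixing Set Relaxation

For $S\subseteq V$, define

$$\sigma=s+\sum_{u\in S}x_u,\qquad z_v=\sum_{u\in P(0,v)\setminus S}y_u\quad\text{for }v\in V.\tag{5}$$

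**Proposition 2** [2] *At every point of $X$, the vector $(\sigma,z)$ lies in the mixing set*

$$\sigma+Mz_v\ge d_{0v},\ \ z_v\in\mathbb Z_+\ \text{ for all }v\in V,\qquad \sigma\ge0.\tag{6}$$

**Proof:** By (2) and (3), $\sigma+Mz_v\ge s+\sum_{u\in P(0,v)}x_u$. Adding the equations (1) along $P(0,v)$ shows that this last quantity equals $d_{0v}+s_v\ge d_{0v}$. □

## 3 $(Q,S_Q)$ Inequalities

Take a nonempty set $Q\subseteq V$ in which no node is an ancestor of another. The paths from the root to the nodes of $Q$ form a tree $T_Q$, with node set $V_Q$ and leaf set $Q$. In this section "leaf" and "subtree" refer to $T_Q$.

Number the nodes of $T_Q$ as $0,1,\dots,N$ in a prefix ordering: first a node, then the subtrees of its children, one after another. As in [2], the $(Q,S_Q)$ inequalities are defined when this can be done so that

$$d_{0q}<d_{0q'}\quad\text{for all leaves }q<q'.\tag{7}$$

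We assume (7) from now on. For $u\in V_Q$, let

- $m(u)$ be the last leaf in the subtree rooted at $u$;
- $\rho(u)$ be the last leaf before $u$, with $d_{0,\rho(u)}=-\infty$ if there is none.

In a prefix ordering, the subtree rooted at $u$ is an interval that starts at $u$ and ends at a leaf. Hence $m(0)=N$, and

$$u\in P(0,v)\iff u\le v\le m(u).\tag{8}$$

In particular $\rho(u)$ is the last leaf preceding all the leaves of this subtree. So $m(u)$ and $\rho(u)$ are the same nodes as in [2], although the labels differ. For $S_Q\subseteq V_Q$, the *$(Q,S_Q)$ inequality* is

$$s+\sum_{u\in S_Q}x_u+\sum_{u\in V_Q\setminus S_Q}\Big(d_{0,m(u)}-\max\{d_{0,p(u)},d_{0,\rho(u)}\}\Big)y_u\ \ge\ d_{0,m(0)}.\tag{9}$$

We introduce the running maximum

$$b_{-1}=0,\qquad b_v=\max\{b_{v-1},d_{0v}\}\quad\text{for }v=0,\dots,N.$$

**Lemma 3** *For every $u\in V_Q$, $\ b_{u-1}=\max\{d_{0,p(u)},d_{0,\rho(u)}\}$ and $b_{m(u)}=d_{0,m(u)}$.*

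**Proof:** For $u=0$ the first identity reads $0=0$. For $u>0$, the nodes $p(u)$ and $\rho(u)$ (if it exists) precede $u$, which gives "$\ge$". Conversely, take a node $w<u$. By (8), either $w$ is a proper ancestor of $u$, and then $d_{0w}\le d_{0,p(u)}$, or the leaf $m(w)$ precedes $u$, and then $d_{0w}\le d_{0,m(w)}\le d_{0,\rho(u)}$ by (7).

For a leaf $q$, the first identity and (7) give $b_{q-1}\le d_{0q}$, so $b_q=d_{0q}$. Taking $q=m(u)$ gives the second identity. □

The main result follows.

**Proposition 4** *Let $Q$ satisfy (7) and let $S_Q\subseteq V_Q$. Then the $(Q,S_Q)$ inequality (9) is a simple mixing inequality of the relaxation (6) with $S=S_Q$, written in the original variables. In particular it is valid for $X$.*

**Proof:** Let $W=\{v\in V_Q:b_v>b_{v-1}\}$, listed in prefix order. For $v\in W$ we have $b_v=d_{0v}$, while $b_{v-1}$ is the cumulative demand of the previous node of $W$, or $0$ if there is none. The nodes outside $W$ have $b_v-b_{v-1}=0$. So the mixing inequality (4) for the nodes of $W$ is

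$$\sigma\ \ge\ \sum_{v=0}^N\,(b_v-b_{v-1})(1-z_v).\tag{10}$$

Substitute (5) and move the $y$ variables to the left. The constant on the right is $b_N$, and by (8) the coefficient of $y_u$, for $u\in V_Q\setminus S_Q$, is

$$\sum_{v=u}^{m(u)}(b_v-b_{v-1})=b_{m(u)}-b_{u-1}.$$

By Lemma 3 the resulting inequality is (9). □

**Example 1** *The instance of [2, Example 1], relabeled in prefix order, has $Q=\{2,3,6,7\}$ and the following data.*

| $u$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $p(u)$ | −1 | 0 | 1 | 1 | 0 | 4 | 5 | 4 |
| $m(u)$ | 7 | 3 | 2 | 3 | 7 | 6 | 6 | 7 |
| $d_{0u}$ | 2 | 5 | 7 | 9 | 7 | 10 | 14 | 17 |
| $b_u$ | 2 | 5 | 7 | 9 | 9 | 10 | 14 | 17 |
| $b_{m(u)}-b_{u-1}$ | 17 | 7 | 2 | 2 | 8 | 5 | 4 | 3 |

*The running maximum increases at every node except $4$. Mixing the other seven rows of (6), with $S=\emptyset$, produces the $(Q,\emptyset)$ inequality*

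$$s+17y_0+7y_1+2y_2+2y_3+8y_4+5y_5+4y_6+3y_7\ge17.$$

## 4 Strengthening the Inequalities

The word "dominated" appears in [2] because a positive lower bound on $\sigma$, when available, is subtracted there before mixing. In our argument this amounts to starting the running maximum at that bound. Let

$$\beta^*=\max\{d_{0v}:v\in V_Q,\ P(0,v)\subseteq S_Q\},$$

with $\beta^*=0$ if there is no such node.

**Proposition 5** *Let $Q$ satisfy (7), let $S_Q\subseteq V_Q$ and let $0\le\beta\le\beta^*$. Then*

$$s+\sum_{u\in S_Q}x_u+\sum_{u\in V_Q\setminus S_Q}\Big(\max\{\beta,d_{0,m(u)}\}-\max\{\beta,d_{0,p(u)},d_{0,\rho(u)}\}\Big)y_u\ \ge\ d_{0,m(0)}\tag{11}$$

*is a simple mixing inequality of a relaxation of $X$. It equals or dominates (9).*

**Proof:** Take $S=S_Q$. If $P(0,v)\subseteq S_Q$ then $z_v=0$, so (6) gives $\sigma\ge\beta^*\ge\beta$. Thus $(\sigma-\beta,z)$ lies in the mixing set with right-hand sides $d_{0v}-\beta$. Their running maximum, started at $0$, is $b'_v=\max\{\beta,b_v\}-\beta$. The calculation of Proposition 4 gives the mixing inequality

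$$\sigma-\beta+\sum_{u\in V_Q\setminus S_Q}(b'_{m(u)}-b'_{u-1})\,y_u\ \ge\ b'_N.$$

By Lemma 3 and $\beta\le b_N$, this is (11). Finally $b'_{m(u)}-b'_{u-1}\le b_{m(u)}-b_{u-1}$, because $\max\{\beta,t\}-t$ is nonincreasing in $t$. □

The inequality constructed in [2] is a case of (11). That construction sorts the set $W'=\{v\in V_Q:d_{0v}>d_{0,\rho(v)}\}$ by cumulative demand, with ancestors first in a tie. It subtracts the bound $\beta$ obtained by restricting the maximum defining $\beta^*$ to $W'$.

By Lemma 3, $W=\{v\in W':d_v>0\}$. A node of $W'\setminus W$ is either the root with zero demand or is tied with its predecessor, which also lies in $W'$. Such a node therefore receives weight zero. The rows actually mixed are those of $\{v\in W:d_{0v}>\beta\}$, exactly as in Proposition 5.

**Example 2** *In Example 1 take $S_Q=\{0,4\}$. As $4\notin W'$, the construction of [2] uses $\beta=2$ and returns the $(Q,S_Q)$ inequality*

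$$s+x_0+x_4+7y_1+2y_2+2y_3+5y_5+4y_6+3y_7\ge17.$$

*With $\beta=\beta^*=7$, Proposition 5 gives the stronger inequality*

$$s+x_0+x_4+2y_1+2y_3+5y_5+4y_6+3y_7\ge17.$$
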